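# A short proof of the chi-square limits for spatial frequency domain empirical likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van Hala, Bandyopadhyay, Lahiri and Nordman (2020) obtained chi-square limits, for almost every sequence of sampling locations, for two empirical likelihood statistics built from the periodogram of irregularly located spatial data. This paper gives a short proof that uses no earlier result on the spatial periodogram or on empirical likelihood. It assumes moment and mixing conditions, a bounded sampling density, growth conditions on the frequency grid and smooth estimating functions. As in the underlying theory of Bandyopadhyay, Lahiri and Nordman (2015), it also assumes a normal limit for the estimating sum at the true parameter. The likelihood is maximized locally, or globally under an identifiability condition. The main idea is to hold the field fixed and use the independence of the locations. The chi-square limits are proved in the regimes of the original proof: pure increasing domain, slow infill and fast infill. An example shows that they can fail at the critical infill rate between the last two.

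*Keywords:* concentration inequalities; empirical likelihood; spatial periodogram; spectral moment conditions; stochastic sampling

## 1. Introduction

Many hypotheses about spatial covariance, including isotropy and separability, can be written as moment conditions on the spectral density. Van Hala, Bandyopadhyay, Lahiri and Nordman [20] (henceforth [VBLN]) test such conditions by maximizing the frequency domain empirical likelihood (EL) of Bandyopadhyay, Lahiri and Nordman [1] (henceforth [BLN]). Their main result, Theorem 4, gives chi-square limits for a parameter test and a moment test. Its proof expands the estimator and a Lagrange multiplier jointly along subsequences, and relies on periodogram lemmas placed in a supplement. I know of no other proof.

The proof given here, which includes the periodogram theory, is simpler in four ways.

(a) The two sources of randomness are separated. Mixing is applied only to Fourier integrals of the field, and the sampling locations are handled by inequalities for independent variables.

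(b) The EL ratio is bounded above and below explicitly. No Lagrange equation, convex hull lemma or second derivative is needed.

(c) One calculation serves all sampling regimes. These are distinguished only in the last step.

(d) Several conditions of [BLN] are not needed, including smoothness of the sampling density and their kernel condition (C.5)′.

The theorem is stated conditionally on the locations, but the main idea is to condition on the field instead. The discrete Fourier transform is then a Fourier integral plus a centered sum of independent vectors. The integral matters only at low frequencies, which form a vanishing fraction of the grid. The sum obeys exponential inequalities, so the Borel–Cantelli argument returns statements that hold for almost every sequence of locations.

Two points of scope should be noted. First, Conditions (R.1)–(R.8) of [VBLN] appear in a supplement to which I did not have access. Section 2.3 therefore states all hypotheses and compares them with [BLN] and the main text of [VBLN]. They include the normal limit assumed in [BLN]. Second, the displayed statement of Theorem 4 does not exclude the critical infill rate, although its proof omits that rate. Under the hypotheses used here, the exclusion cannot be removed.

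Section 2 gives the framework, and Section 3 states and illustrates the theorem. Section 4 derives it from one proposition on the periodogram, which is proved in Section 5. Section 6 concludes.

Several ingredients come from earlier work. EL with estimating equations is due to Owen [13] and Qin and Lawless [16]. The spatial EL estimator is studied in [19], and related periodogram sums in [10, 17]. The weights in Lemma 1 are those of Owen's Euclidean likelihood [14]. Bounds through the dual form of EL appear in [7, 11], and the localization step follows the pattern of [11, 15]. Eighth-order cumulants are used for squared periodograms of time series in [12]. Lemma 5 uses Kolmogorov's chaining, and independent copies of a process in a common environment, a device from the study of random media (cf. [2]).

## 2. Preliminaries

### 2.1. Spatial sampling scheme

Let $\{Z(s):s\in\mathbb R^d\}$ be a real, mean zero, second-order stationary field with covariance function $\sigma(h)=\int e^{ih'\omega}\phi(\omega)\,d\omega$. Put $\sigma_0=\sigma(0)$. Independently of $Z$, let $X=(X_1,X_2,\dots)$ be i.i.d. with a density $f$ supported in $[-1/2,1/2]^d$. The field is observed at $s_j=\lambda X_j$, $j\le n$, where $\lambda=\lambda_n\to\infty$. Write
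$$v=\lambda^d,\qquad c=n/v,\qquad K=(2\pi)^d\int f^2 .$$
Sampling is of pure increasing domain (PID) type if $c$ has a limit in $(0,\infty)$, and of mixed increasing domain (MID) type if $c\to\infty$.

For $k\in\mathbb Z^d$, let $\omega_k=k\lambda^{-\kappa}$ and $\phi_k=\phi(\omega_k)$. The frequency grid is indexed by $\mathcal N=\mathbb Z^d\cap[-\mathcal C\lambda^\eta,\mathcal C\lambda^\eta]^d$, where $\mathcal C>0$ is fixed. Unmarked sums run over $k\in\mathcal N$. Set
$$N=|\mathcal N|,\qquad L=\lambda^{\kappa d},\qquad b^2=Nc^{-2}+L,\qquad \tau_n=N/(c^2L).$$
In the terminology of [VBLN], $\tau_n\to\infty$ under PID and under MID with slow infill, while $\tau_n\to0$ under MID with fast infill.

Let $\widehat\sigma_n$ be the sample variance, with divisor $n$. The Fourier transform, periodogram and bias-corrected periodogram are
$$d_k=\frac{v^{1/2}}{n}\sum_{j=1}^nZ(s_j)e^{i\omega_k's_j},\qquad I_k=|d_k|^2,\qquad \widetilde I_k=I_k-\widehat\sigma_n/c .$$

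### 2.2. Spectral estimating functions

For $\theta\in\Theta\subset\mathbb R^p$, let $G_\theta:\mathbb R^d\to\mathbb R^r$ be an even function, where $r\ge p$. The true value $\theta_0$ is an interior point of $\Theta$ with $\int G_{\theta_0}\phi=0$. The EL ratio is
$$\mathcal R_n(\theta)=\sup\Big\{\prod Np_k:\ p_k\ge0,\ \sum p_k=1,\ \sum p_kG_\theta(\omega_k)\widetilde I_k=0\Big\},$$
with $\sup\emptyset=0$. Given a maximizer $\widehat\theta_n$, the two test statistics are
$$T_{1n}=-2\widehat a_n\log\frac{\mathcal R_n(\theta_0)}{\mathcal R_n(\widehat\theta_n)},\qquad T_{2n}=-2\widehat a_n\log\mathcal R_n(\widehat\theta_n),$$
where
$$\widehat a_n=\frac{\sum\|G_{\widehat\theta_n}(\omega_k)\|^2\widetilde I_k^2}{\sum\|G_{\widehat\theta_n}(\omega_k)\|^2I_k^2}.$$
As in [VBLN], the symbols $o_p$, $O_p$ and $\xrightarrow{d}$ refer to $P(\cdot\mid X)$, and statements using them hold for almost every $X$. The letter $C$ denotes constants not depending on $n$.

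### 2.3. Regularity conditions

Write $g_k=G_{\theta_0}(\omega_k)$, $A_k=\sigma_0/c+K\phi_k$ and $\Sigma_n=2\sum g_kg_k'A_k^2$.

**(C1)** For some $\delta\in(0,1]$ and $q=4+\delta$, $\sup_sE|Z(s)|^q<\infty$. There is a nonincreasing $\gamma:[0,\infty)\to[0,1]$ with $\sum_{j\ge1}j^{3d}\gamma(j)^{\delta/q}<\infty$ such that
$$|P(E_1\cap E_2)-P(E_1)P(E_2)|\le\gamma(a)$$
whenever $E_1,E_2$ are determined by $Z$ on two sets, of at most seven points each, at distance at least $a$.

**(C2)** The density $f$ is bounded, $\liminf c>0$, $0<\kappa<\eta<1$ and $b/L\to0$.

**(C3)** For $\theta$ near $\theta_0$, the derivative $\dot G_\theta=\partial G_\theta/\partial\theta$ exists, and $G_\theta(\omega)$ and $\dot G_\theta(\omega)$ are bounded uniformly in $(\theta,\omega)$. For almost every $\omega$, $\dot G$ is jointly continuous at $(\theta_0,\omega)$. The matrix $D=\int\dot G_{\theta_0}\phi$ has rank $p$.

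**(C4)** (i) For large $n$, the eigenvalues of $\Sigma_n/b^2$ are bounded away from zero.

(ii) $\xi_n\equiv\Sigma_n^{-1/2}\sum g_k(I_k-\sigma_0/c)\xrightarrow{d}N(0,\mathbb I_r)$.

Under (C1), $\sigma$ is integrable, and $\phi$ denotes the continuous version of the spectral density.

Condition (C1) corresponds to (C.0)–(C.1) of [BLN], with the mixing coefficient taken over finite unions of cubes as in [9]. The first three parts of (C2) are contained in the framework and conditions of [BLN]. The last is stated in Sections 6 and 7.2 of [VBLN] to hold under their conditions. Condition (C3) consists of the rank hypothesis of Theorem 4 and an explicit version of the differentiability invoked in its proof.

Condition (C4)(i) follows from (C.3) of [BLN], and (C4)(ii) is their assumption (C.4)(ii). In [VBLN] the corresponding limit is recorded in Proposition 7.1(i). If their supplement derives it from further conditions, that derivation is not replaced here. Example 1 below shows that it does not follow from moment, mixing and smoothness conditions alone.

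## 3. General frequency domain tests

### 3.1. Main result

Define the deterministic matrices
$$V_{1n}=\frac{\sigma_0^2}{b^2c^2}\sum g_kg_k',\qquad V_{2n}=\frac{K^2}{b^2}\sum g_kg_k'\phi_k^2,$$
$$W_n=V_{1n}+2V_{2n},\qquad \Gamma_n=2V_{1n}+2V_{2n}.$$
Put $a_n=\operatorname{tr}W_n/\operatorname{tr}\Gamma_n$ and $\Psi_n=a_n^{1/2}W_n^{-1/2}\Gamma_n^{1/2}$. Let $\Pi_n$ be the orthogonal projection onto the column space of $W_n^{-1/2}D$.

**Theorem 1 (PID or MID cases).** *Suppose (C1)–(C4) hold. Let $\Theta_0$ be a sufficiently small closed ball centered at $\theta_0$, and let $\widehat\theta_n$ maximize $\mathcal R_n$ over $\Theta_0$. Then the following hold for almost every $X$.*

*(i) $\widehat\theta_n-\theta_0=O_p(b/L)$, and*
$$T_{1n}=\|\Pi_n\Psi_n\xi_n\|^2+o_p(1),\qquad T_{2n}=\|(\mathbb I_r-\Pi_n)\Psi_n\xi_n\|^2+o_p(1).$$

*(ii) If $\tau_n\to\infty$ (PID or slow infill) or $\tau_n\to0$ (fast infill), then*
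$$T_{1n}\xrightarrow{d}\chi^2_p\qquad\text{and}\qquad T_{2n}\xrightarrow{d}\chi^2_{r-p}.$$

Part (ii) is the conclusion of Theorem 4 of [VBLN]. A maximizer exists because $\mathcal R_n$ is upper semicontinuous on $\Theta_0$.

**Remark 1.** By the rate in (i), the theorem also covers maximization over shrinking balls of radius $\rho_n\gg b/L$. It covers any consistent global maximizer as well.

The global maximizer lies in $\Theta_0$, with probability tending to one, under the following identifiability conditions. Suppose that $\Theta$ is compact, that $G$ is bounded and Lipschitz in $\theta$ uniformly in $\omega$, that each $G_\theta$ is continuous almost everywhere, and that $\theta_0$ is the only root of $\int G_\theta\phi$. Extend $G$ in a Lipschitz manner to a ball containing $\Theta$. Lemmas 3 and 5 then give
$$L^{-1}\sum G_\theta(\omega_k)\widetilde I_k=K\int G_\theta\phi+o_p(1)$$
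uniformly on $\Theta$. The bound (4.2), now valid on $\Theta$, shows that $-\log\mathcal R_n$ diverges uniformly outside $\Theta_0$.

### 3.2. Illustration

Two examples show that neither (C4)(ii) nor the restriction on $\tau_n$ can simply be deleted. They are not used in the proof of Theorem 1.

Let $d=1$, $\kappa=0.08$, $\eta=0.1$, $\mathcal C=1$ and $1\le c\le\lambda^{0.01}$. Let $f$ be uniform on $[-1/2,1/2]$, and let $Z$ be Gaussian with $|\sigma(h)|\le Ce^{-|h|}$. Then, almost surely and uniformly on the grid,
$$E(d_k\bar d_l\mid X)=A_k1\{k=l\}+O(\lambda^{-1/3}).\tag{3.1}$$

To see this, write the left side as a double sum over locations. Its diagonal part is an average of bounded independent variables. The rest is a U-statistic whose kernel has bounded first-order projections and is dominated by $\lambda|\sigma(\lambda(x-x'))|$. Bernstein's inequality and inequality (U) of Section 5.1 bound the fluctuations by $O(\lambda^{-1/2}\log^2n)$. Direct integration, as in (5.7), gives the mean $A_k1\{k=l\}+O(\lambda^{\kappa-1})$.

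Now $A_k\ge\sigma_0/c$ and $cN\lambda^{-1/3}\to0$. By (3.1) and the formula for Gaussian relative entropy, the conditional law of $(d_k)_{k\ge0}$ is within $o(1)$, in total variation, of that of independent Gaussian variables. For these, $I_k$ is exponential with mean $A_k$ when $k>0$. Given (C4)(i), Lyapunov's theorem yields
$$\xi_n-K\Sigma_n^{-1/2}\sum g_k\phi_k\xrightarrow{d}N(0,\mathbb I_r).\tag{3.2}$$

**Example 1.** Take $c=1$, $\sigma(h)=e^{-|h|}$ and $G_\theta(\omega)=\cos\omega-\theta$, so that $\theta_0=e^{-1}$. Conditions (C1)–(C3) and (C4)(i) hold. By (5.5), the sum of $g_k\phi_k$ over all of $\mathbb Z$ is $o(1)$. Since $\phi(\omega)=\{\pi(1+\omega^2)\}^{-1}$, the omitted tail makes $\sum g_k\phi_k$ of exact order $L\lambda^{\kappa-\eta}=\lambda^{0.06}$. But $b\asymp\lambda^{0.05}$. Thus (C4)(ii) fails, and $T_{1n}+T_{2n}$ diverges by (4.2).

**Example 2.** Take $c=\lambda^{0.01}$, so that $\tau_n\to2$. Let $\sigma$ be infinitely differentiable, positive on $(-1,1)$ and zero elsewhere. Let $G_\theta(\omega)=(\cos2\omega,\cos3\omega)'-\theta$, so that $\theta_0=0$.

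By (5.5) and the rapid decay of $\phi$, $\sum g_k\phi_k\to0$. Also $V_{1n}\to\nu\mathbb I_2$ for some $\nu>0$. Hence (C1)–(C4) hold, by (3.2).

The limit of $V_{2n}$ has an off-diagonal entry proportional to $(\sigma*\sigma)(1)>0$, so its eigenvalues $\nu_1,\nu_2$ differ. By Theorem 1(i), $T_{1n}$ converges to a weighted sum of two independent $\chi_1^2$ variables, with weights proportional to $(\nu+\nu_i)/(\nu+2\nu_i)$. These weights are unequal, so the limit is not $\chi^2_2$.

## 4. Theoretical development

### 4.1. A key result for the spatial periodogram

**Proposition 4.1.** *Assume (C1)–(C2).*

*(i) $\widehat\sigma_n-\sigma_0=o_p(N^{-1/2})$ and $\max_k|\widetilde I_k|=o_p(b)$.*

*(ii) For uniformly bounded deterministic weights $w_k$, which may depend on $n$,*
$$\sum w_kI_k^2=\sum w_k\big(2\sigma_0^2c^{-2}+2K^2\phi_k^2\big)+o_p(b^2),$$
$$\sum w_k\widetilde I_k^2=\sum w_k\big(\sigma_0^2c^{-2}+2K^2\phi_k^2\big)+o_p(b^2).$$
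*Moreover, $\sum(\phi_k+\phi_k^2)=O(L)$.*

*(iii) Assume also (C3), and put $u=KL(\theta-\theta_0)/b$. There are numbers $\varepsilon(\rho)$, tending to $0$ as $\rho\downarrow0$, such that for each small $\rho>0$,*
$$\Big\|b^{-1}\sum\{G_\theta(\omega_k)-g_k\}\widetilde I_k-Du\Big\|\le\varepsilon(\rho)\|u\|+o_p(1)(1+\|u\|)$$
*uniformly over $\|\theta-\theta_0\|\le\rho$.*

### 4.2. Proof of Theorem 1

The only fact needed about EL is deterministic.

**Lemma 1.** *For $x_1,\dots,x_N\in\mathbb R^r$, put $S=\sum x_k$ and $W=\sum x_kx_k'$. Let $\ell$ be $-2$ times the log EL ratio under the constraint $\sum p_kx_k=0$. If $\max_k|t'x_k|\le\epsilon\le1/2$, then*
$$\ell\ge2t'S-(1+2\epsilon)\,t'Wt.$$
*If $W$ is invertible and $t=W^{-1}S$ satisfies this hypothesis, then $|\ell-Q|\le2\epsilon Q$, where $Q=S'W^{-1}S$.*

**Proof.** For feasible weights, the arithmetic–geometric mean inequality gives $\prod Np_k(1+t'x_k)\le1$. Hence $\ell\ge2\sum\log(1+t'x_k)$. The first claim follows from
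$$|\log(1+z)-z+z^2/2|\le|z|^3,\qquad |z|\le1/2.$$
For $t=W^{-1}S$, it reads $\ell\ge(1-2\epsilon)Q$. For this $t$, the weights $p_k=(1-t'x_k)/(N-Q)$ are feasible. Therefore
$$\ell\le-2\sum\log(1-t'x_k)+2N\log(1-Q/N)\le2Q+(1+2\epsilon)Q-2Q.\qquad\square$$

Apply the lemma to $x_k(\theta)=G_\theta(\omega_k)\widetilde I_k/b$, and denote the resulting quantities by $S(\theta)$, $W(\theta)$ and $\ell(\theta)=-2\log\mathcal R_n(\theta)$.

Since $b^2\ge2(NL)^{1/2}/c$ and $L=o(N)$, we have $L/c=o(b^2)$. Hence $\Sigma_n/b^2=\Gamma_n+o(1)$. As $\Gamma_n/2\le W_n\le\Gamma_n$, both matrices have eigenvalues bounded away from $0$ and $\infty$. Proposition 4.1(i)–(ii) and (C3) give, uniformly on $\Theta_0$,
$$\begin{gathered}S(\theta_0)=\Gamma_n^{1/2}\xi_n+o_p(1),\qquad \max_k\|x_k(\theta)\|=o_p(1),\\ \|W(\theta)-W_n\|\le o_p(1)+O_p(1)\|\theta-\theta_0\|.\end{gathered}\tag{4.1}$$
Taking $t$ in Lemma 1 to be a unit vector in the direction of $S(\theta)$ gives
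$$\ell(\theta)\ge2\|S(\theta)\|-O_p(1)\quad\text{uniformly on }\Theta_0.\tag{4.2}$$
This bound does not use (C4).

On bounded sets of $u$, $\theta\to\theta_0$ uniformly, because $b/L\to0$. Proposition 4.1(iii), (4.1) and Lemma 1 therefore give, uniformly on such sets,
$$\ell(\theta)=Q_n(u)+o_p(1),\qquad Q_n(u)=\big\|W_n^{-1/2}\{S(\theta_0)+Du\}\big\|^2.\tag{4.3}$$
In particular, $\ell(\theta_0)=O_p(1)$.

Let $s>0$ be the least singular value of $D$, and take the radius $\rho$ of $\Theta_0$ so small that $\varepsilon(\rho)<s/4$. By (4.2) and Proposition 4.1(iii), $\ell(\theta)\ge s\|u\|-O_p(1)$ uniformly on $\Theta_0$. Since $\ell(\widehat\theta_n)\le\ell(\theta_0)$, the value of $u$ at $\widehat\theta_n$ is $O_p(1)$. This is the stated rate.

The minimizer of $Q_n$ is also $O_p(1)$. Hence (4.3) gives
$$\ell(\widehat\theta_n)=\min_uQ_n(u)+o_p(1)=\|(\mathbb I_r-\Pi_n)W_n^{-1/2}S(\theta_0)\|^2+o_p(1),$$
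$$\ell(\theta_0)-\ell(\widehat\theta_n)=\|\Pi_nW_n^{-1/2}S(\theta_0)\|^2+o_p(1).$$
Consistency of $\widehat\theta_n$, (C3) and Proposition 4.1(ii) give $\widehat a_n=a_n+o_p(1)$. This proves (i).

If $\tau_n\to\infty$, then $V_{2n}\to0$ and $a_n\to1/2$. If $\tau_n\to0$, then $V_{1n}\to0$ and $a_n\to1$. In both cases $\Psi_n\to\mathbb I_r$. The deterministic matrices $\Pi_n$ lie in the compact set of orthogonal projections of rank $p$, and every limit point gives the same chi-square laws. Thus (ii) follows from (C4)(ii). $\square$

## 5. Proof of the key result

### 5.1. Separating the field from the locations

As $\sigma$ is continuous, we may take $Z$ jointly measurable. Put
$$Z^B=Z\,1\{|Z|\le B\},\qquad M=n^{1/q}\log n,\qquad y(x)=Z^M(\lambda x).$$
For every $X$, the probability that $Z(s_j)\ne y(X_j)$ for some $j\le n$ is at most $CnM^{-q}\to0$. So we may take the data to be $y(X_1),\dots,y(X_n)$. Note that $M\le Cn^{1/4}$ and $|Ey(x)|\le CM^{1-q}\le Cn^{-3/4}$.

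With $e_k(x)=\exp(i\lambda\omega_k'x)$, the basic decomposition is $d_k=\beta_k+c^{-1/2}\zeta_k$, where
$$\beta_k=v^{1/2}\int ye_kf,\qquad \zeta_k=n^{-1/2}\sum_{j=1}^n\Big\{y(X_j)e_k(X_j)-\int ye_kf\Big\}.$$

We have $N\asymp v^\eta$ and $v=O(n)$. Also
$$c^{-1}N^{1/2-\epsilon}\log^an=o(b)\quad\text{for all }\epsilon,a>0.\tag{5.1}$$
Indeed, if $c\le v$, then $\log n=O(\log N)$, and we use $b\ge N^{1/2}/c$. If $c>v$, then $N^{1/2}/c\le Cn^{-1/4}$.

The support of $f$ is covered by common period cells of the $e_k$ of bounded total volume. Parseval's identity on these cells, followed by duality, gives
$$\int\Big|\sum a_ke_k\Big|^2f\le C\sum|a_k|^2,\qquad \sum_{k\in\mathbb Z^d}\Big|\int ge_kf\Big|^2\le C\int|g|^2f.\tag{5.2}$$
If $\int|y|^qf\le\alpha$, then also
$$\int y^2\Big|\sum a_ke_k\Big|^2f\le(C+\alpha)N^{2/q}\sum|a_k|^2.\tag{5.3}$$
For this, use (5.2) where $|y|\le N^{1/q}$, and use $|\sum a_ke_k|^2\le N\sum|a_k|^2$ elsewhere.

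Let $P_*$ and $E_*$ refer to the locations, with the field and any independent copies of it held fixed.

**Lemma 2.** *Let $\Omega_n$ be events determined by the fields, and suppose that $P_*(E_n)\le Cn^{-2}$ on $\Omega_n$. Then, almost surely,*
$$\limsup_n P(E_n\mid X)\le\limsup_n P(\Omega_n^c).$$

**Proof.** The series $\sum_nP(E_n\cap\Omega_n\mid X)$ has finite expectation, so its terms tend to zero almost surely. Also $\Omega_n$ is independent of $X$. $\square$

Besides Bernstein's inequality, two standard inequalities for independent variables are used. Both are in [6, Sections 3.3–3.4]. In them, $C$ is universal and $t\ge1$.

**(T)** *Talagrand's inequality* [3, 8, 18]. Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in a finite-dimensional space. Let $F=\sup_a a(\sum_jY_j)$, over a bounded symmetric set of real linear functionals satisfying $|a(Y_1)|\le B$ and $nEa(Y_1)^2\le s^2$. With probability at least $1-2e^{-t}$,
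$$|F-EF|\le C\{(s^2+B\,EF)^{1/2}t^{1/2}+Bt\}.$$

**(U)** *The Giné–Latała–Zinn inequality* [5]. Let $h$ be a bounded symmetric real kernel, and let $\tilde h$ be obtained by centering $h$ in each argument. With probability at least $1-Ce^{-t}$,
$$\frac1n\Big|\sum_{j\ne l}\tilde h(X_j,X_l)\Big|\le C\Big\{\|h\|_2t^{1/2}+\|h\|_{\rm op}t+\frac{\sup_x\|h(x,\cdot)\|_2}{n^{1/2}}t^{3/2}+\frac{\|h\|_\infty}{n}t^2\Big\}.$$
The $L^2$ norms are taken with respect to $f$, and $\|h\|_{\rm op}$ is the norm of the integral operator on $L^2(f)$. The usual statement has $\tilde h$ on the right, but centering multiplies each norm by at most four.

### 5.2. The field term

The locations play no part in this subsection.

**Lemma 3.** *(a) The step function equal to $\phi_k$ on $\omega_k+[0,\lambda^{-\kappa})^d$, $k\in\mathcal N$, and to zero elsewhere, converges to $\phi$ in $L^1$.*

*(b) For uniformly bounded deterministic $w_k$ and $j=1,2$,*
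$$E\Big|\sum w_k\{|\beta_k|^{2j}-j(K\phi_k)^j\}\Big|=o(L).$$

*(c) $\beta_0=O_p(1)$ and $\int y^2f=\sigma_0+O_p(v^{-1/2})$.*

**Proof.** Let $Y$ be one of $Z$, $Z^B$ and $Z-Z^B$. Put $[Y]_\nu=\sup_s\|Y(s)\|_{L^\nu}$ and
$$\mu_k(Y)=v^{-1/2}\int\{Y(s)-EY(s)\}f(s/\lambda)e^{i\omega_k's}\,ds,\qquad\mu_k=\mu_k(Z).$$
Davydov's inequality [4] bounds the covariance of two variables with strong mixing coefficient at most $\gamma$ by $C\gamma^{1-1/\nu_1-1/\nu_2}$ times the product of their $L^{\nu_1}$ and $L^{\nu_2}$ norms, when $1/\nu_1+1/\nu_2<1$.

Any $l$ points of diameter $\Delta$, with $2\le l\le8$, split into two groups at distance at least $\Delta/l$. Replacing the variables in one group by an independent copy makes the joint cumulant vanish. Applying Davydov's inequality to each moment in the cumulant formula thus gives
$$|\operatorname{cum}(Y(t_1),\dots,Y(t_l))|\le C\gamma(\Delta/l)^{1-l/\nu}[Y]_\nu^l,\qquad \nu>l.$$
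Since $\delta/q\le1/5$, (C1) implies $\gamma(a)=O(a^{-15d})$. By this and (C1), the bound is integrable in $t_2,\dots,t_l$ when $(l,\nu)$ is $(2,4)$, $(4,q)$ or $(l,\infty)$. In these cases
$$|\operatorname{cum}(\mu_{k_1}(Y),\dots,\mu_{k_l}(Y))|\le Cv^{1-l/2}[Y]_\nu^l.\tag{5.4}$$
Complex conjugates are included, as $\bar\mu_k(Y)=\mu_{-k}(Y)$.

*Part (a).* Let $\Lambda=2\pi\lambda^\kappa$. The $\Lambda$-periodization of $\sigma$ is continuous and has the nonnegative Fourier coefficients $\phi_k/L$. By Fejér's theorem these are summable, and
$$L^{-1}\sum_{k\in\mathbb Z^d}\phi_ke^{i\omega_k'h}=\sum_{m\in\mathbb Z^d}\sigma(h+\Lambda m).\tag{5.5}$$
At $h=0$, the right side tends to $\sigma_0=\int\phi$. The step functions converge pointwise, so Scheffé's lemma proves (a).

*Part (b).* A change of variables gives, uniformly in $k$ and $l$,
$$\begin{aligned}\sum_{k\in\mathbb Z^d}E|\mu_k(Y)|^2=\Lambda^d\sum_{m\in\mathbb Z^d}\int&\operatorname{Cov}\{Y(\lambda x),Y(\lambda x+\Lambda m)\}\\&\times f(x)f(x+\Lambda m/\lambda)\,dx,\end{aligned}\tag{5.6}$$
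$$\begin{aligned}E\mu_k\bar\mu_l&=\int\sigma(h)e^{i\omega_k'h}\int f(x+h/\lambda)f(x)e_{k-l}(x)\,dx\,dh\\&=K\phi_k1\{k=l\}+o(1).\end{aligned}\tag{5.7}$$
Here (5.6) is Parseval's identity for the $\Lambda$-periodization of $(Y-EY)f(\cdot/\lambda)$. The last step in (5.7) uses continuity of translation in $L^2$ and the Riemann–Lebesgue lemma for $f^2$, with $\lambda^{1-\kappa}\to\infty$.

The sum (5.6) is at most $CL[Y]_4^2$. For $Y=Z$, it equals $L\{K\sigma_0+o(1)\}$. By (5.4),
$$E|\mu_k(Y)|^4\le C[Y]_4^2\,E|\mu_k(Y)|^2+C/v.\tag{5.8}$$
Hence $E\sum|\mu_k(Y)|^{2j}\le CL[Y]_4^{2j}+CN/v$. Put $\epsilon_B=[Z-Z^B]_4$, which tends to zero as $B\to\infty$. Hölder's inequality gives, uniformly in $B$,
$$E\sum\big||\mu_k|^{2j}-|\mu_k(Z^B)|^{2j}\big|\le L\{C\epsilon_B+o(1)\}.\tag{5.9}$$
By (5.2), the vectors $\beta$ and $\mu(Z^M)$ differ by a deterministic vector of squared length at most $Cvn^{-3/2}\to0$. Taking $B=M$ in (5.9), it therefore suffices to prove (b) for $\mu_k$.

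Fix a cube $Q$. Subtracting the terms with $\omega_k\in Q$ from (5.6), and using (5.7), (5.8) and (a), gives
$$\limsup_n L^{-1}\sum_{k\in\mathcal N:\,\omega_k\notin Q}\big(E|\mu_k|^{2j}+\phi_k^j\big)\le C\int_{Q^c}\phi .$$
So it suffices to treat the $O(L)$ frequencies in a fixed $Q$. By (5.4) and (5.7), $E|\mu_k|^{2j}=j(K\phi_k)^j+o(1)$ uniformly for $k\ne0$, and the term $k=0$ is bounded. It remains to control the fluctuation about the mean.

Fix $B$, and expand $\operatorname{Cov}(|\mu_k(Z^B)|^{2j},|\mu_l(Z^B)|^{2j})$ into products of cumulants. By (5.4), products containing a cumulant of order at least three are $o(1)$. Every other product consists of covariances, bounded independently of $B$, and has a factor $E\mu_{\pm k}(Z^B)\mu_{\pm l}(Z^B)$. For $k\ne\pm l$, that factor has modulus at most $C\epsilon_B+o(1)$, by (5.4) and (5.7). Thus
$$\operatorname{Var}\Big(L^{-1}\sum_{\omega_k\in Q}w_k|\mu_k(Z^B)|^{2j}\Big)\le C_Q\epsilon_B+o(1).$$
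Combine this with (5.9), and let $n\to\infty$ and then $B\to\infty$. This proves (b).

*Part (c).* The first claim follows from (5.4) and the comparison of $\beta$ with $\mu(Z^M)$. Davydov's inequality gives $\operatorname{Var}(\int y^2f)\le C/v$, and the bias is at most $CM^{2-q}\le Cn^{-1/2}$. $\square$

### 5.3. The sampling term

For a positive integer $\alpha$, let
$$\Omega_n=\Big\{\int|y|^qf\le\alpha,\ \ \sum|\beta_k|^2\le\alpha L\Big\}.$$
Markov's inequality gives $P(\Omega_n^c)\le C/\alpha$. From now on, constants may depend on $\alpha$. By Lemma 2, a bound that holds on $\Omega_n$ for each $\alpha$, outside $P_*$-probability $O(n^{-2})$, is an $O_p$ bound.

For example, Bernstein's inequality shows that the sample means of $y$ and $y^2$ are within $O_p((n^{-1}\log n)^{1/2})$ of $\int yf$ and $\int y^2f$. Write $\bar y$ for the first of these means. Lemma 3(c) and $\eta<1$ then give
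$$\bar y=o_p(N^{-1/2}),\qquad\widehat\sigma_n-\sigma_0=o_p(N^{-1/2}).\tag{5.10}$$

For deterministic $w_k\in[0,1]$, define the seminorm $|z|_w=(\sum w_k|z_k|^4)^{1/4}$.

**Lemma 4.** $\ c^{-2}|\zeta|_w^4=2\sigma_0^2c^{-2}\sum w_k+o_p(b^2)$.

**Proof.** Work on $\Omega_n$, and put $m_2=\int y^2f$ and $\hat y_k=\int ye_kf$. By independence,
$$E_*|\zeta_k|^4=2(m_2-|\hat y_k|^2)^2+\Big|\int y^2e_{2k}f-\hat y_k^2\Big|^2+O(1/n).$$
Summing and using (5.2) gives $E_*|\zeta|_w^4=2m_2^2\sum w_k+O(1)$.

By Hölder duality, $F=|\zeta|_w$ is a supremum of functionals $\operatorname{Re}\sum a_k\zeta_k$, all of which satisfy $\|a\|_2\le\|a\|_{4/3}\le1$. In (T), we may take $s^2=CN^{2/q}$ by (5.3), and $B=2n^{-1/2}MN^{1/4}\le C$. Since $E_*F\le CN^{1/4}\le CN^{2/q}$, we obtain
$$P_*(|F-E_*F|>CN^{1/q}t)\le2e^{-t},\qquad t\ge1.$$
Integrating this bound shows that $(E_*F^4)^{1/4}=E_*F+O(N^{1/q})$. Taking $t=2\log n$ then gives
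$$F=\Big(2m_2^2\sum w_k\Big)^{1/4}+O_p(N^{1/q}\log n).$$
After multiplication by $c^{-1/2}$, the main term is $O_p(b^{1/2})$, and the error is $o_p(b^{1/2})$ by (5.1). Take fourth powers and use Lemma 3(c). $\square$

For a real weight vector $H=(H_k)$, put $R(H)=\sum H_k(\widetilde I_k-|\beta_k|^2)$.

**Lemma 5.** *Let $H_\theta$ be deterministic weight vectors, indexed by a fixed ball centered at $\theta_0$. Suppose their entries are bounded and Lipschitz in $\theta$, uniformly in $k$ and $n$. Then $R(H_{\theta_0})=O_p((bL)^{1/2})$ and, uniformly on the ball,*
$$|R(H_\theta)-R(H_{\theta_0})|\le O_p((bL)^{1/2})\,\|\theta-\theta_0\|^{3/4}+o_p(1).$$

**Proof.** *Step 1: chaining.* Rescale so that the radius is less than one. Since $\widetilde I_k$ and $|\beta_k|$ are even in $k$, we may take the weights to be even.

Let $\pi_j\theta$ be $\theta$ rounded toward $\theta_0$, coordinatewise, on the lattice $\theta_0+2^{-j}\mathbb Z^p$. For $1\le j\le J=\lceil3\log_2n\rceil$, let $\mathcal H_j$ consist of the vectors $\pm2^j(H_{\pi_j\theta}-H_{\pi_{j-1}\theta})$ and $\pm H_{\theta_0}$. Then $|\mathcal H_j|\le C2^{jp}$. After dividing by a constant, we may assume that all entries are bounded by one. It suffices to show that
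$$\max_{j\le J}\ j^{-2}\max_{H\in\mathcal H_j}|R(H)|=O_p((bL)^{1/2}).\tag{5.11}$$
Indeed, the $j$th increment vanishes if $2^{-j}>\rho=\|\theta-\theta_0\|$, and $\sum_{j:\,2^{-j}\le\rho}j^22^{-j}\le C\rho^{3/4}$. The final increment, from $\pi_J\theta$ to $\theta$, contributes at most $Cn^{-3}NvM^2=o(1)$.

*Step 2: Hoeffding decomposition.* Put
$$h_H(x,x')=y(x)y(x')\sum H_ke_k(x-x'),\qquad\psi_H=y\sum H_k\bar\beta_ke_k .$$
The bias correction removes the diagonal terms of the periodogram, so
$$\sum H_k\widetilde I_k=\frac1{cn}\sum_{l\ne l'}h_H(X_l,X_{l'})+\frac{\bar y^2}{c}\sum H_k.$$
Also $vE_*h_H(X_1,X_2)=\sum H_k|\beta_k|^2$. Centering the kernel and using (5.10) gives, uniformly in $H$,
$$R(H)=U_H+\frac{2(1-1/n)}{(cn)^{1/2}}\sum_{l=1}^n\{\psi_H(X_l)-E_*\psi_H(X_l)\}+o_p(1),$$
where $U_H=(cn)^{-1}\sum_{l\ne l'}\tilde h_H(X_l,X_{l'})$.

On $\Omega_n$, (5.3) gives $\int\psi_H^2f\le CN^{2/q}L$. Moreover,
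$$n^{-1/2}|\psi_H|\le CM(NL/n)^{1/2}\le CN^{1/q}L^{1/2}\log n.$$
There are only polynomially many $H$. Bernstein's inequality and a union bound therefore make the linear term $O_p((LN^{2/q}/c)^{1/2}\log^2n)$, uniformly in $H$. This is $o_p((bL)^{1/2})$ by (5.1).

As $b=o(L)$, (5.11) will follow once we show, for each $\alpha$, that
$$\Xi_n\equiv1_{\Omega_n}\sum_{j\le J}j^{-2}\max_{H\in\mathcal H_j}|U_H|=O_p(b).\tag{5.12}$$

*Step 3: the degenerate term.* Applying (U) directly would lose a logarithmic factor. To avoid this, take $m=\lceil\log n\rceil$ independent copies of the field, all observed at the same locations. Let $y_i$ be the $i$th copy of $y1_{\Omega_n}$.

For $i\ne i'$, independence and the covariance bound in Lemma 3 give
$$E\Big|\int y_iy_{i'}e_kf\Big|^2\le\iint\{Ey(x)y(x')\}^2f(x)f(x')\,dx\,dx'\le C/v.$$
By (5.1), $m^2N^2/(c^2v)=o(b^2)$. Hence the event
$$\Omega_n'=\Big\{Nc^{-2}\sum_{i\ne i'}\ \sum_{k\in\mathcal N+\mathcal N}\Big|\int y_iy_{i'}e_kf\Big|^2\le b^2\Big\}$$
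has probability tending to one.

Choose $H^1,\dots,H^m\in\mathcal H_j$. Let $h_i$ be the kernel formed from $y_i$ and $H^i$, and put $h=\sum_ih_i$. The inequality $2y_i(x)^2y_i(x')^2\le y_i(x)^4+y_i(x')^4$ and (5.2) give $\|h_i\|_2^2\le CN$. For the cross terms,
$$\langle h_i,h_{i'}\rangle=\sum_{k\in\mathcal N+\mathcal N}(H^i*H^{i'})_k\Big|\int y_iy_{i'}e_kf\Big|^2,$$
where the convolution is bounded by $N$. Thus $\|h\|_2\le Ccb\,m^{1/2}$ on $\Omega_n'$.

The other terms in (U) are smaller. The dual form of (5.3) gives $\|h_i\|_{\rm op}\le CN^{2/q}$, and (5.2) gives
$$n^{-1/2}\sup_x\|h_i(x,\cdot)\|_2+n^{-1}\|h_i\|_\infty\le CM^2(N/n)^{1/2}\le CN^{2/q}\log^2n.$$
Apply (U) with $t=C_1jm=O(\log^2n)$, and write $U^{(i)}$ for the statistic formed from $y_i$. On $\Omega_n'$, outside $P_*$-probability $Ce^{-C_1jm}$,
$$\Big|\sum_{i=1}^mU^{(i)}_{H^i}\Big|\le Cb(mt)^{1/2}+Cmc^{-1}N^{2/q}t^2\log^2n\le Cbm\,j^{1/2},$$
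where the last step uses (5.1).

There are at most $e^{C_2jm}$ choices of $(H^1,\dots,H^m)$, for a constant $C_2$. Take $C_1=C_2+2$. Then the bound holds for all choices and all $j\le J$, outside $P_*$-probability $O(n^{-2})$. Maximize over each $H^i$, multiply by $j^{-2}$ and sum over $j$. Lemma 2 gives a constant $C_3$ such that, almost surely,
$$P\Big(m^{-1}\sum_{i=1}^m\Xi_n^{(i)}>C_3b\ \Big|\ X\Big)\to0.\tag{5.13}$$

Given $X$, the $\Xi_n^{(i)}$ are independent nonnegative copies of $\Xi_n$. Suppose that $P(\Xi_n>2C_3b/\epsilon\mid X)\ge\epsilon$ along a subsequence. By Chebyshev's inequality, more than $\epsilon m/2$ of the copies would then exceed $2C_3b/\epsilon$, with probability tending to one. This contradicts (5.13), and (5.12) follows. $\square$

### 5.4. Proof of Proposition 4.1

*Part (ii).* The bound $\sum(\phi_k+\phi_k^2)=O(L)$ follows from Lemma 3(a) and the boundedness of $\phi$.

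By linearity, assume $w_k\in[0,1]$. Write $w=w'+w''$, where $w'$ is the restriction of $w$ to $\|\omega_k\|\le\lambda^{(\eta-\kappa)/2}$. Then $\sum w_k'=o(N)$, and $\sum w_k''\phi_k^2=o(L)$ by Lemma 3(a). Lemmas 4 and 3(b) show that $c^{-2}|\zeta|_{w'}^4$ and $|\beta|_{w''}^4$ are both $o_p(b^2)$. The triangle inequality for each seminorm gives
$$\sum w_kI_k^2=|\beta|_{w'}^4+c^{-2}|\zeta|_{w''}^4+o_p(b^2).$$
The same two lemmas now give the first expansion.

For the second, use the identity
$$\widetilde I_k^2=I_k^2-\widehat\sigma_n^2c^{-2}-2\widehat\sigma_nc^{-1}\widetilde I_k.$$
Lemmas 3(b) and 5 give $\sum w_k\widetilde I_k=O_p(L)$. The expansion follows from (5.10) and $L/c=o(b^2)$.

*Part (i).* The first claim is in (5.10). For the second, fix an integer $m$. The numbers $c^{-2}+\phi_k^2$ are bounded and have sum $O(b^2)$. So $\mathcal N$ can be split into $m$ classes, on each of which their sum is at most $Cb^2/m+C$. Applying (ii) to each class gives
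$$\max_kI_k^2\le Cb^2/m+o_p(b^2).$$
As $m$ is arbitrary and $\widehat\sigma_n/c=O_p(1)=o_p(b)$, the claim follows.

*Part (iii).* Apply Lemma 5 to each coordinate of $G_\theta$. Replacing $\widetilde I_k$ by $|\beta_k|^2$ in the assertion produces an error of at most
$$O_p((b/L)^{1/4})\|u\|^{3/4}+o_p(1)=o_p(1)(1+\|u\|).$$
Put $\Delta_\rho(\omega)=\sup_{\|\theta-\theta_0\|\le\rho}\|\dot G_\theta(\omega)-\dot G_{\theta_0}(\omega)\|$. By the mean value inequality, the remaining expression is at most $\|u\|$ times
$$\Big\|\frac1{KL}\sum\dot G_{\theta_0}(\omega_k)|\beta_k|^2-D\Big\|+\frac1{KL}\sum\Delta_\rho(\omega_k)|\beta_k|^2 .$$
By Lemma 3(a)–(b) and (C3), the first term is $o_p(1)$. The second is at most $\varepsilon(\rho)+o_p(1)$, where
$$\varepsilon(\rho)=\int\sup_{\|\omega'-\omega\|<\rho}\Delta_\rho(\omega')\,\phi(\omega)\,d\omega .$$
Finally, $\varepsilon(\rho)\to0$ by (C3) and dominated convergence. Only countably many null sets of $X$ have been discarded. $\square$

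## 6. Conclusions

Under (C1)–(C4), the limits of [VBLN] reduce to a law of large numbers for Fourier integrals, concentration over independent locations, and a deterministic bound on the EL ratio. The decomposition also explains the scaling. The sampling term contributes twice as much to the variance $\Gamma_n$ as to the self-normalizer $W_n$, while the field term contributes equally to both. A scalar factor corrects this when one term dominates, but need not do so when the two are comparable.

The normal limit (C4)(ii) remains a hypothesis, as it is in [BLN]. Example 1 indicates that primitive conditions for it must relate the frequency grid to the tail of the spectral density.

## References

[1] Bandyopadhyay, S., Lahiri, S.N. and Nordman, D.J. (2015). A frequency domain empirical likelihood method for irregularly spaced spatial data. *Ann. Statist.* **43** 519–545.

[2] Bolthausen, E. and Sznitman, A.-S. (2002). On the static and dynamic points of view for certain random walks in random environment. *Methods Appl. Anal.* **9** 345–375.

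[3] Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] Davydov, Yu.A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory Probab. Appl.* **13** 691–696.

[5] Giné, E., Latała, R. and Zinn, J. (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II* 13–38. Boston: Birkhäuser.

[6] Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*. Cambridge Univ. Press.

[7] Hjort, N.L., McKeague, I.W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* **37** 1079–1111.

[8] Klein, T. and Rio, E. (2005). Concentration around the mean for maxima of empirical processes. *Ann. Probab.* **33** 1060–1077.

[9] Lahiri, S.N. (2003). Central limit theorems for weighted sums of a spatial process under a class of stochastic and fixed designs. *Sankhyā* **65** 356–388.

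[10] Matsuda, Y. and Yajima, Y. (2009). Fourier analysis of irregularly spaced data on $\mathbb R^d$. *J. R. Stat. Soc. Ser. B* **71** 191–217.

[11] Newey, W.K. and Smith, R.J. (2004). Higher order properties of GMM and generalized empirical likelihood estimators. *Econometrica* **72** 219–255.

[12] Nordman, D.J. and Lahiri, S.N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. *Ann. Statist.* **34** 3019–3050.

[13] Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* **18** 90–120.

[14] Owen, A. (1991). Empirical likelihood for linear models. *Ann. Statist.* **19** 1725–1747.

[15] Pakes, A. and Pollard, D. (1989). Simulation and the asymptotics of optimization estimators. *Econometrica* **57** 1027–1057.

[16] Qin, J. and Lawless, J. (1994). Empirical likelihood and general estimating equations. *Ann. Statist.* **22** 300–325.

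[17] Subba Rao, S. (2018). Statistical inference for spatial statistics defined in the Fourier domain. *Ann. Statist.* **46** 469–499.

[18] Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

[19] Van Hala, M., Bandyopadhyay, S., Lahiri, S.N. and Nordman, D.J. (2017). On the non-standard distribution of empirical likelihood estimators with spatial data. *J. Statist. Plann. Inference* **187** 109–114.

[20] Van Hala, M., Bandyopadhyay, S., Lahiri, S.N. and Nordman, D.J. (2020). A general frequency domain method for assessing spatial covariance structures. *Bernoulli* **26** 2463–2487.
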